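# The limits of weighted least squares under groupwise heteroskedasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted least squares is the standard way to fit a low-rank matrix whose entries have unequal noise levels. Behne and Reeves showed that one instance, weighted PCA, is information-theoretically optimal for Gaussian factors when the noise varies only across samples. We determine how far this optimality extends in their groupwise rank-one model. The answer depends on the graph of observed blocks. Optimal weights exist for all parameters if and only if this graph is a tree, has a single cycle of odd length, or is a tree with loops at two adjacent vertices. In these cases we give the weights explicitly. On every other connected graph there are parameters for which no weights are optimal, even if they are chosen with knowledge of the signal.

The loss can be total. We construct a $2\times2$ block matrix in which two groups can be estimated with correlation $0.54$, while every fixed choice of weights gives correlation zero. With one more group, $0.54$ can be replaced by any number below one. On the other hand, suitable weights always come within a universal constant factor of the weak recovery threshold. We also characterize the noise profiles for which maximum likelihood is optimal.

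## 1 Introduction

When the entries of a low-rank matrix are observed with unequal precision, the usual remedy is to weight them in a least-squares fit. If the precision depends only on the sample, this fit is weighted principal component analysis (PCA). Behne and Reeves (2022, Theorem 4) proved that with the right weights it attains the fundamental limit for Gaussian factors. In a two-group model, they also found numerically that the limit is attained by gradient descent on the likelihood, which is another weighted least-squares criterion. This paper asks whether good weights exist in general.

**Groupwise spiked matrix model.** We use the symmetrized form of their model,
$$Y_{k\ell}=\sqrt{\frac{\lambda_{k\ell}}{N}}\,\boldsymbol x_k\boldsymbol x_\ell^\top+W_{k\ell},\qquad k,\ell=1,\dots,K. \tag{1}$$
Here $\boldsymbol x_k\in\mathbb R^{n_k}$ is unknown and $\Lambda=(\lambda_{k\ell})$ is known, symmetric and nonnegative. The matrix $W=(W_{k\ell})$ is drawn from the Gaussian orthogonal ensemble (GOE) with off-diagonal variance one.

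The *observation graph* $H$ has the groups as vertices, with an edge $k\ell$ whenever $\lambda_{k\ell}>0$. An observed diagonal block is a loop, which counts as a cycle of length one. Rectangular data correspond to bipartite graphs.

**Weighted least squares.** A choice of *weights* is a nonzero, symmetric, nonnegative matrix $\theta$ supported on $H$. The weighted least squares (WLS) problem is
$$\min_{\boldsymbol z_1,\dots,\boldsymbol z_K}\ \sum_{k,\ell}\theta_{k\ell}\,\Big\|Y_{k\ell}-\sqrt{\lambda_{k\ell}/N}\,\boldsymbol z_k\boldsymbol z_\ell^\top\Big\|_F^2. \tag{2}$$
If the blocks are rescaled to have mean $\boldsymbol x_k\boldsymbol x_\ell^\top$, this is the best rank-one approximation with entry weights $\theta_{k\ell}\lambda_{k\ell}$. Thus (2) covers every blockwise weighting, including those that discard some blocks. Sums over $k,\ell$ always run over ordered pairs.

### 1.1 Applications

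**PCA with heteroskedastic data.** If the noise varies only across samples, then $H$ is a star and (2) is weighted PCA. Hong et al. (2018) found the best weights for this case. They proposed as future work the case where noise and weights vary both across and within samples. We show that two groups of samples and two groups of features already suffice for every weighting to miss the weak recovery threshold (Theorem 4).

**Networks with covariates.** The Gaussian contextual block model of Deshpande et al. (2018) consists of a loop and an edge. Observing interactions among the covariate factors adds a second loop. For Gaussian factors, we find optimal weights for every two-group model (Theorem 1). With three groups they need not exist (Theorem 2).

**Maximum likelihood.** Constant $\theta$ gives inverse-variance weighting, also called maximum likelihood PCA (Wentzell et al., 1997). We show that it is optimal exactly when the total signal-to-noise ratio per variable is balanced across the groups (Theorem 3). The two-group experiments of Behne and Reeves have this property.

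### 1.2 Comparison with Prior Work

Weighted low-rank approximation was developed by Gabriel and Zamir (1979) and Srebro and Jaakkola (2003), among others. It is NP-hard in the worst case, even in rank one (Gillis and Glineur, 2011). We study the accuracy of its global optimum, so our lower bounds hold however (2) is solved.

The closest results are those of Hong et al. (2018) and Behne and Reeves (2022) for stars. The former also show that inverse-variance weights are suboptimal there. For general block profiles, Guionnet et al. (2022) show that PCA on the raw or noise-normalized data can miss the threshold. These negative results concern particular weightings, whereas ours concern all weights in (2).

Other efficient methods do reach the threshold. Pak et al. (2023) proposed a reweighted and diagonally shifted data matrix. For $\Lambda$ with positive entries, Mergny et al. (2024) proved that its top eigenvector has the optimal transition. See also Zhang and Mondelli (2024) for separable noise and De and Kunisky (2025) for profiles without blocks. The obstruction found here therefore belongs to least squares and is not a computational-to-statistical gap.

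Our probabilistic input, Lemma 6, is a form of the ground state formula for multi-species spherical spin glasses; compare Huang and Sellke (2023, Appendix B). We include a short proof. Our contribution is the analysis of the resulting variational problem over all weights.

## 2 Fundamental Limits

**Assumption 1.** We consider (1) as $N\to\infty$ under the following conditions.

A) $K$ and $\Lambda\neq0$ are fixed, $H$ is connected, and $n_k/N\to\beta_k\in(0,\infty)$.

B) The entries of $\boldsymbol x_1,\dots,\boldsymbol x_K$ are independent standard Gaussian variables, independent of $W$.

Our analysis of WLS uses only that $\|\boldsymbol x_k\|^2/n_k\to1$. The Gaussian prior serves to identify the benchmark, which we describe first. Let
$$w_{k\ell}=\lambda_{k\ell}\beta_k\beta_\ell,\qquad M_{k\ell}=\lambda_{k\ell}\sqrt{\beta_k\beta_\ell},\qquad \rho=\|M\|, \tag{3}$$
where $\|M\|$ is the operator norm. If $\rho>1$, the equations
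$$\frac{\beta_kq_k}{1-q_k}=\sum_\ell w_{k\ell}\,q_\ell,\qquad k=1,\dots,K, \tag{4}$$
have a unique solution $q\in(0,1)^K$. If $\rho\le1$, set $q=0$. The results of Behne and Reeves give
$$\liminf_{N\to\infty}\frac{\mathbb E\|\boldsymbol x_k\boldsymbol x_\ell^\top-\mathbb E[\boldsymbol x_k\boldsymbol x_\ell^\top\mid Y]\|_F^2}{n_kn_\ell}\ \ge\ 1-q_kq_\ell; \tag{5}$$
see Appendix A.2. In particular, no estimate of $\boldsymbol x_k$ has a limiting mean squared correlation above $q_k$.

Next we separate directions from amplitudes in (2). Write $\boldsymbol z_k=\sqrt N c_k\boldsymbol u_k$ with $\|\boldsymbol u_k\|=1$ and $c_k\ge0$. Put $\tau_{k\ell}=\sqrt{\lambda_{k\ell}}\,c_kc_\ell$ on the support of $\theta$, and $\tau_{k\ell}=0$ elsewhere. Then (2) amounts to maximizing
$$\sum_{k,\ell}\theta_{k\ell}\Big(\tau_{k\ell}T_{k\ell}(\boldsymbol u)-\tfrac12\tau_{k\ell}^2\Big),\qquad T_{k\ell}(\boldsymbol u)=\frac{\boldsymbol u_k^\top Y_{k\ell}\boldsymbol u_\ell}{\sqrt N}. \tag{6}$$

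When blocks are missing, the minimum in (2) need not be attained. We therefore let $\tau$ range over the closure $\mathcal T_\theta$ of the set of such matrices, and call any maximizer $(\hat\tau,\hat{\boldsymbol u})$ of (6) a *WLS estimate*. This includes every minimizer of (2). Our results hold for all WLS estimates.

Accuracy is measured by the squared correlations
$$\hat a_k=\frac{\langle\hat{\boldsymbol u}_k,\boldsymbol x_k\rangle^2}{\|\boldsymbol x_k\|^2},$$
with $\hat a_k=0$ if row $k$ of $\theta$ is zero. The scale of the estimate is thus not held against it. The weights are *optimal* if $\hat a\to q$ in probability. They achieve *weak recovery* if, for some $c>0$, we have $\max_k\hat a_k\ge c$ with probability tending to one.

Our first result gives optimal weights for three families of graphs.

**Theorem 1.** *Consider Assumption 1 with $\rho>1$, and suppose that $H$ is one of the following:*

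1. *a tree;*
2. *a graph with exactly one cycle, which has odd length;*
3. *a tree with loops added at two adjacent vertices.*

*Then optimal weights exist. In the first two cases, one can take*
$$\theta^*_{k\ell}=\Big(\frac1{q_k}+\frac1{q_\ell}-1\Big)^{-1},\qquad k\ell\in H. \tag{7}$$
*In the third case, (7) is modified only on the two loops and the edge between them.*

The proof also shows that the signs of the estimates agree across groups. Hence $\sqrt{n_kn_\ell q_kq_\ell}\,\hat{\boldsymbol u}_k\hat{\boldsymbol u}_\ell^\top$ attains (5) in every block. The next result shows that the list of graphs cannot be enlarged.

**Theorem 2.** *Let $H$ be a connected graph that is not listed in Theorem 1. There exist $\delta>0$ and parameters $(\beta,\Lambda)$, with observation graph $H$ and $\rho>1$, for which the following holds under Assumption 1. With probability tending to one, simultaneously for all weights and all WLS estimates,*
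$$\hat a_k\le q_k-\delta\quad\text{for some }k.$$

Since the statement is simultaneous, the weights may depend on $N$, on the data and on the signal.

For maximum likelihood we can decide optimality at each parameter value. Call a vector indexed by the groups *balanced* if it is constant, or if $H$ is bipartite and the vector is constant on each side.

**Theorem 3.** *Consider Assumption 1 with $\rho>1$. The maximum likelihood weights, $\theta_{k\ell}=1$ on $H$, are optimal if and only if $\Lambda\beta$ is balanced.*

Two special cases connect these results with earlier ones. First, take a star with center $0$ and $\lambda_{0\ell}=\sigma_\ell^{-2}$. Equation (4) gives $1/q_\ell-1=\sigma_\ell^2/(\beta_0q_0)$, so the entry weights are
$$\lambda_{0\ell}\theta^*_{0\ell}\ \propto\ \frac1{\sigma_\ell^2(\sigma_\ell^2+\beta_0)}.$$
These are the weights of Hong et al. (2018).

Second, in the two-group experiments of Behne and Reeves, $\Lambda\beta$ is constant. Theorem 3 shows that the estimator targeted by their gradient descent is indeed optimal, and that this depends on the symmetry of the example.

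### 2.1 Proof Outline

Let $b$ be a symmetric nonnegative matrix with rows $b_k$, and let $\alpha\in[-1,1]^K$ be a vector of correlations. Define
$$\Psi(b,\alpha)=\sum_{k,\ell}b_{k\ell}\sqrt{w_{k\ell}}\,\alpha_k\alpha_\ell+2\sum_k\sqrt{\beta_k(1-\alpha_k^2)}\,\|b_k\|. \tag{8}$$
The first term comes from the signal, and the second is the largest possible contribution of the noise. In the limit, (6) becomes the maximization of
$$\Phi_\theta(\tau,\alpha)=\Psi(\theta\circ\tau,\alpha)-\frac12\sum_{k,\ell}\theta_{k\ell}\tau_{k\ell}^2 \tag{9}$$
over $\mathcal T_\theta\times[-1,1]^K$, where $\circ$ is the entrywise product.

Suppose first that each block may have its own amplitude $\tau_{k\ell}\ge0$. We show that $\theta^*$ then attains $q$ on *every* graph. In particular, the benchmark is always achievable. On the first two families in Theorem 1, the constraint $\tau\in\mathcal T_\theta$ is vacuous. On the third, its effect can be absorbed into a nonnegative penalty.

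For the converse, we show that attaining $q$ forces the value of $\theta\circ\tau$. The first-order conditions then determine the weights through a matrix scaling problem. On each remaining graph we choose parameters for which the resulting stationary point is not a maximum: the fit improves when the groups are rescaled against one another. Full proofs are in Appendix A.

## 3 The Weak Recovery Threshold of Weighted Least Squares

This section quantifies the loss. Consider a fully observed rectangular matrix with row groups $1,3$ and column groups $2,4$, with
$$\beta=(1,1,B,B),\qquad \begin{pmatrix}M_{12}&M_{14}\\ M_{32}&M_{34}\end{pmatrix}=s\begin{pmatrix}1&m\\ m&1\end{pmatrix}. \tag{10}$$
Here $\rho=s(1+m)$, so weak recovery is possible exactly when $s>1/(1+m)$. Discarding the block $Y_{14}$ raises the threshold to
$$s_m=\tfrac12\big(\sqrt{m^2+4}-m\big).$$
In the limit of large $B$, no weighting has a lower threshold than this.

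**Theorem 4.** *Consider Assumption 1 and the model (10) with $0<m\le0.44$.*

*(a) If $s>s_m$, then for every $B$ some weights achieve weak recovery.*

*(b) If $s<s_m$, there is a $B_0=B_0(s,m)$ such that, for every $B\ge B_0$ and every fixed choice of weights, $\hat a_k\to0$ in probability for all $k$.*

*(c) Part (b) remains true after adding a fifth group with $\beta_5=B^{-4}$, joined only to group $1$, with $M_{15}=B^{-1}$.*

To compare this with the benchmark, let $1/(1+m)<s<s_m$. In the four-group model, symmetry gives $q_1=q_2$ and $q_3=q_4$, and (4) reads
$$\frac{q_1}{1-q_1}=sq_1+sm\sqrt B\,q_3,\qquad \frac{\sqrt B\,q_3}{1-q_3}=s\sqrt B\,q_3+smq_1.$$
Since $s<1$, the quantity $\sqrt B q_3$ is bounded. It follows that, as $B\to\infty$,
$$\frac1{1-q_1}\to s+\frac{s^2m^2}{1-s}.$$
For $m=0.44$ we have $s_m=0.8039\ldots$. At $s=0.8$, the achievable correlation $\sqrt{q_1}$ tends to $0.543\ldots$, while every WLS estimate has correlation zero.

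Adding the fifth group can only increase $q_1$, and (4) gives $q_5/(1-q_5)=Bq_1$. Hence $q_5\to1$. Thus a group can be recoverable almost perfectly while every WLS estimate is asymptotically orthogonal to it.

When the loss is measured in signal-to-noise ratio, no example can make it unbounded.

**Theorem 5.** *Under Assumption 1, if $\rho\ge48$, then some weights achieve weak recovery.*

Let $C_*$ be the smallest constant such that $\rho>C_*$ guarantees weak recovery by WLS for all $K$, $\beta$ and $\Lambda$. Theorems 4 and 5 give
$$1.157<C_*\le48.$$

## 4 Conclusion

The optimality of weighted PCA extends from stars to exactly the graphs listed in Theorem 1. On other graphs, the fitted amplitudes must be consistent around cycles, and this can defeat every choice of weights. Giving each block its own amplitude removes the problem.

We have not determined $C_*$, and we do not expect the constant $48$ to be sharp. Other open questions are the classification in higher rank, and whether gradient descent reaches the global optimum under the weights (7).

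## A Proofs of Main Results

All $K\times K$ matrices below are symmetric. A matrix is *additive* on a graph if, for some vector $y$, it equals $y_k+y_\ell$ on each edge $k\ell$. Among the matrices supported on a given graph, the additive ones form the orthogonal complement of those with zero row sums. We write $\alpha_k(\boldsymbol u)=\langle\boldsymbol u_k,\boldsymbol x_k\rangle/\|\boldsymbol x_k\|$ and $a_k=\alpha_k^2$.

### A.1 Reduction to a Finite-Dimensional Problem

**Lemma 6.** *There are random variables $\varepsilon_N\to0$ in probability such that, for all $b\ge0$ and all unit vectors $\boldsymbol u_1,\dots,\boldsymbol u_K$,*
$$\langle b,T(\boldsymbol u)\rangle\le\Psi(b,\alpha(\boldsymbol u))+\varepsilon_N\|b\|_F,\qquad \max_{\boldsymbol u'}\langle b,T(\boldsymbol u')\rangle\ge\max_\alpha\Psi(b,\alpha)-\varepsilon_N\|b\|_F.$$

*Proof.* Condition on the signal. Its contribution to $T_{k\ell}(\boldsymbol u)$ is $\sqrt{w_{k\ell}}\,\alpha_k\alpha_\ell+o(1)$, uniformly in $\boldsymbol u$. With probability tending to one, $\|W\|\le C\sqrt N$, so $T$ is bounded and Lipschitz. Using finite nets for $b/\|b\|_F$ and for the angles $\arccos\alpha_k$, it suffices to treat fixed $b$ and $\alpha$. Let
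$$X(\boldsymbol u)=\sum_{k,\ell}b_{k\ell}\,\boldsymbol u_k^\top W_{k\ell}\boldsymbol u_\ell.$$

*Upper bound.* Put $R_k=\langle\boldsymbol u_k,\boldsymbol u_k'\rangle$. Since $(1-R_k)(1-R_\ell)\ge0$,
$$\mathbb E\big(X(\boldsymbol u)-X(\boldsymbol u')\big)^2=4\sum_{k,\ell}b_{k\ell}^2(1-R_kR_\ell)\le8\sum_k\|b_k\|^2(1-R_k).$$
The right side is the increment variance of the process $2\sum_k\|b_k\|\langle\boldsymbol g_k,\boldsymbol u_k\rangle$, where the $\boldsymbol g_k$ are independent standard Gaussian vectors. The Sudakov–Fernique inequality gives
$$\mathbb E\max_{\alpha(\boldsymbol u)=\alpha}X(\boldsymbol u)\le2\sum_k\sqrt{n_k(1-a_k)}\,\|b_k\|.$$
By Gaussian concentration the maximum has variance $O(1)$. This proves the first claim.

*Lower bound.* We use a block version of the classical tridiagonalization of the GOE, which produces Voiculescu's Fock space model. We construct orthonormal vectors $\boldsymbol e_\omega$ indexed by nonempty words $\omega$ in the letters $1,\dots,K$. Each $\boldsymbol e_\omega$ is supported on the group given by the last letter of $\omega$.

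Start with $\boldsymbol e_k=\boldsymbol x_k/\|\boldsymbol x_k\|$, and process the words of length at most $D$ in order of length. To process $\omega$, reveal $W\boldsymbol e_\omega$ and project it orthogonally to all vectors defined so far. Let $\boldsymbol e_{\omega k}$ be the normalized part of this projection in group $k$.

Given the past, the compression of $W$ to the orthogonal complement of the processed vectors is a GOE matrix. So the part in group $k$ has norm $\sqrt{\beta_kN}(1+o_P(1))$. The components of $W\boldsymbol e_\omega$ along vectors that were defined but not yet processed, including $\boldsymbol e_\omega$, are $O_P(1)$. Its components along vectors defined at later steps vanish. By symmetry of $W$, this accounts for all pairs. Hence, for words of length at most $D$,
$$\frac{\boldsymbol e_\omega^\top W\boldsymbol e_{\omega'}}{\sqrt N}\to\langle e_\omega,\mathcal We_{\omega'}\rangle,\qquad \mathcal W=\sum_k\sqrt{\beta_k}\,(L_k+L_k^*).$$
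Here $(e_\omega)$ is the standard basis of $\ell^2$ of the words, and $L_ke_\omega=e_{\omega k}$.

By continuity, we may assume that every $\alpha_k$ is nonzero. Put $\zeta_{k\ell}=\sqrt{1-a_k}\,b_{k\ell}/\|b_k\|$. If $b_k=0$, take $\alpha_k=1$ and $\zeta_{k\ell}=0$, which does not change $\Psi$. Consider the system
$$v_k=\alpha_ke_k+\sum_\ell\zeta_{k\ell}L_kv_\ell,$$
with $v_k$ supported on words ending in $k$. The terms on the right are orthogonal, and $\sum_\ell\zeta_{k\ell}^2=1-a_k<1$. By contraction, the system has a unique solution, and $\|v_k\|=1$. Moreover,
$$\langle v_k,e_k\rangle=\alpha_k,\qquad \langle v_k,\mathcal Wv_\ell\rangle=\sqrt{\beta_k}\,\zeta_{k\ell}+\sqrt{\beta_\ell}\,\zeta_{\ell k}.$$
Summing the last expression against $b$ gives the second term of (8). Now truncate $v_k$ to words of length at most $D$, replace $e_\omega$ by $\boldsymbol e_\omega$, and normalize. Letting $N\to\infty$ and then $D\to\infty$ proves the second claim. ∎

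We call group $k$ *active* for $b$ if $b_k\ne0$.

**Lemma 7.** *Fix $\theta$. The distance from $(\hat\tau,\alpha(\hat{\boldsymbol u}))$ to the compact set of maximizers of $\Phi_\theta$ tends to zero in probability. At each maximizer, every group with a nonzero row of $\theta$ is active for $b=\theta\circ\tau$.*

*Proof.* The quadratic term confines the maximizers of (9) to a compact set. With probability tending to one, it does the same for (6). Lemma 6 then gives $\Phi_\theta(\hat\tau,\alpha(\hat{\boldsymbol u}))\ge\max\Phi_\theta-o_P(1)$, and the first claim follows by continuity. This argument also applies when $\mathcal T_\theta$ is replaced by all nonnegative matrices on the support of $\theta$.

Suppose that row $k$ of $\theta$ is nonzero, but row $k$ of a maximizing $\tau$ is zero. We may take $\alpha\ge0$ and $\alpha_k=0$. Approximate $\tau$ using positive vectors $c$, and rescale $c_k$ so that the largest entry in row $k$ equals $\eta$. A subsequential limit $\tau'\in\mathcal T_\theta$ agrees with $\tau$ outside row and column $k$. Passing from $\tau$ to $\tau'$ increases $\Psi$ by at least a constant times $\eta$, and increases the penalty by $O(\eta^2)$. For small $\eta$ this is a contradiction. ∎

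We record two necessary conditions. Given a maximizer of (9), put $b=\theta\circ\tau$ and $p=\theta\circ\tau\circ\tau$. The set $\mathcal T_\theta$ is preserved under entrywise multiplication by $r_{k\ell}=e^{y_k+y_\ell}$. Therefore
$$\Psi(b\circ r,\alpha')-\tfrac12\sum_{k,\ell}p_{k\ell}r_{k\ell}^2\ \le\ \Psi(b,\alpha)-\tfrac12\sum_{k,\ell}p_{k\ell}\qquad\text{for all }y,\alpha'. \tag{11}$$
This condition is preserved if $(b,p)$ is multiplied by a positive constant, or if $\alpha$ is replaced by $|\alpha|$.

Taking $y=0$ in (11) shows that $|\alpha|$ maximizes $\Psi(b,\cdot)$. For active $k$ we have $a_k<1$, because the square root in (8) has infinite slope at $a_k=1$. Differentiating gives
$$\sum_\ell b_{k\ell}\sqrt{w_{k\ell}a_\ell}=\|b_k\|\sqrt{\frac{\beta_ka_k}{1-a_k}}\qquad\text{for active }k. \tag{12}$$

### A.2 The Benchmark

In our normalization and for Gaussian priors, Theorems 1 and 3 of Behne and Reeves (2022) give (5) whenever $q$ is the unique maximizer on $[0,1)^K$ of
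$$\frac12\sum_k\beta_k\big(q_k+\log(1-q_k)\big)+\frac14\sum_{k,\ell}w_{k\ell}q_kq_\ell.$$
The partial derivative at $q_k=0$ is nonnegative, so every maximizer solves (4). Since $H$ is connected, a solution is either zero or strictly positive.

There is at most one positive solution. Indeed, suppose that $q,q'$ are two and that $t=\max_kq_k'/q_k>1$. At a maximizing index, (4) gives $tq_k/(1-tq_k)\le tq_k/(1-q_k)$, which is false.

For a positive solution, the vector $v_k=\sqrt{\beta_k}q_k$ satisfies $Mv>v$, so $\rho>1$. Conversely, if $\rho>1$, expansion along the Perron vector shows that zero is not a maximizer. This proves the claims made in Section 2.

Finally, let $F$ be the increasing map defined by $F_k(q)/(1-F_k(q))=\sum_\ell\lambda_{k\ell}\beta_\ell q_\ell$. Its iterates from the all-ones vector decrease to $q$. In particular, $q$ is nondecreasing in $\Lambda$.

### A.3 Proof of Theorem 1

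Define
$$h_k=\frac1{q_k}-\frac12,\qquad b^*_{k\ell}=\sqrt{w_{k\ell}q_kq_\ell},\qquad f_{k\ell}=(h_k+h_\ell)(b^*_{k\ell})^2=w_{k\ell}(q_k+q_\ell-q_kq_\ell).$$
Then $\theta^*_{k\ell}=1/(h_k+h_\ell)$, and (4) says that $\|b_k^*\|^2=\beta_kq_k^2/(1-q_k)$. The arithmetic–geometric mean inequality gives
$$\sqrt{w_{k\ell}}\,\alpha_k\alpha_\ell\le\frac{b^*_{k\ell}}2\Big(\frac{a_k}{q_k}+\frac{a_\ell}{q_\ell}\Big),\qquad 2\sqrt{\beta_k(1-a_k)}\le\frac{\|b_k^*\|}{q_k}(2-q_k-a_k).$$
Insert these bounds in (8) and use $\langle b_k,b_k^*\rangle\le\|b_k\|\|b_k^*\|$. The terms involving $a_k$ cancel, leaving $\Psi(b,\alpha)\le2\sum_kh_k\|b_k\|\|b_k^*\|$. Hence
$$\Psi(b,\alpha)-\frac12\sum_{k,\ell}(h_k+h_\ell)b_{k\ell}^2\ \le\ \sum_kh_k\|b_k^*\|^2-\sum_kh_k\big(\|b_k\|-\|b_k^*\|\big)^2. \tag{13}$$

The left side equals $\sum_kh_k\|b_k^*\|^2$ at the two points $(b^*,\pm\sqrt q)$. These are its only maximizers. Indeed, equality forces in turn that $\|b_k\|=\|b_k^*\|$, that $a=q$, that $b=b^*$, and that $\alpha_k\alpha_\ell>0$ on every edge.

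For $b=\theta^*\circ\tau$, the left side of (13) is $\Phi_{\theta^*}(\tau,\alpha)$. By Lemma 7, $\theta^*$ therefore attains $q$ on every graph when the amplitudes are unconstrained.

On a tree, or a graph whose only cycle is odd, the equations $y_k+y_\ell=g_{k\ell}$ on the edges are solvable for every $g$. Thus $\mathcal T_{\theta^*}$ contains every nonnegative matrix supported on $H$. This proves the first two cases.

In the third case, let the loops be at groups $1$ and $2$. A matrix $\tau$ that is positive on $H$ has the form $\sqrt{\lambda_{k\ell}}c_kc_\ell$ exactly when
$$\frac{\tau_{11}\tau_{22}}{\tau_{12}^2}=\frac{\sqrt{\lambda_{11}\lambda_{22}}}{\lambda_{12}}. \tag{14}$$
Obtain $p$ from $f$ by adding $\epsilon$ to $f_{11}$ and $f_{22}$ and subtracting $\epsilon$ from $f_{12}=f_{21}$. Put $\tau^\circ_{k\ell}=p_{k\ell}/b^*_{k\ell}$ on $H$.

At $\epsilon=0$, the left side of (14) for $\tau^\circ$ equals the right side times $4h_1h_2/(h_1+h_2)^2\le1$. It increases to infinity as $\epsilon\uparrow f_{12}$. Choose $\epsilon\in[0,f_{12})$ so that (14) holds, and set $\theta_{k\ell}=(b^*_{k\ell})^2/p_{k\ell}$.

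Every $\tau\in\mathcal T_\theta$ has the form $\tau^\circ\circ r$ with $r_{12}^2=r_{11}r_{22}$. Then $b=\theta\circ\tau=b^*\circ r$, and
$$\sum_{k,\ell}\theta_{k\ell}\tau_{k\ell}^2=\sum_{k,\ell}p_{k\ell}r_{k\ell}^2=\sum_{k,\ell}(h_k+h_\ell)b_{k\ell}^2+\epsilon(r_{11}-r_{22})^2.$$
So $\Phi_\theta$ is at most the left side of (13), with equality at $\tau^\circ$. Its maximizers are $(\tau^\circ,\pm\sqrt q)$, and Lemma 7 completes the proof. ∎

### A.4 Proof of Theorem 2

We first show that attaining $q$ leaves no freedom in $b$.

**Lemma 8.** *Let $\rho>1$. Suppose that $b\ne0$ and $p$ are nonnegative and supported on $H$, that $(b,p,\alpha)$ satisfies (11), and that $a\ge q$. After multiplying $(b,p)$ by a positive constant, we have $b=b^*$ and*
$$\sum_\ell p_{k\ell}=\sum_\ell f_{k\ell}\ \text{ for all }k,\qquad \sum_{k,\ell}(2p_{k\ell}-f_{k\ell})(y_k+y_\ell)^2\ge0\ \text{ for all }y. \tag{15}$$

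*Proof.* Let $t\ge1$ be the maximum of $a_k/q_k$ over the active groups. For active $k$, equations (12) and (4) and the Cauchy–Schwarz inequality give
$$\frac{\beta_ka_k}{1-a_k}\le t\,\frac{\big(\sum_\ell b_{k\ell}\sqrt{w_{k\ell}q_\ell}\big)^2}{\|b_k\|^2}\le t\,\frac{\beta_kq_k}{1-q_k}.$$
At a maximizing index this forces $t=1$. Then $a_k=q_k$ and equality holds for every active $k$, so $b_k$ is a positive multiple of $b_k^*$. In particular, all neighbors of an active group are active. Connectivity and symmetry show that $b$ is a multiple of $b^*$.

Normalize so that $b=b^*$. By Cauchy–Schwarz, $\|(b^*\circ r)_k\|\ge\sum_\ell(b^*_{k\ell})^2r_{k\ell}/\|b_k^*\|$. It follows that
$$\Psi(b^*\circ r,\sqrt q)\ge\sum_{k,\ell}f_{k\ell}r_{k\ell},$$
with equality when all $r_{k\ell}=1$. By (11), the function $y\mapsto\sum_{k,\ell}(f_{k\ell}r_{k\ell}-\frac12p_{k\ell}r_{k\ell}^2)$ is maximized at $y=0$. Its first- and second-order conditions are (15). ∎

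**Step 1: a necessary condition for all weights.** Fix parameters with $\rho>1$, and suppose that the conclusion of Theorem 2 fails for every $\delta>0$. We claim that (15) then has a solution $p$ such that
$$p>0\text{ on }H\quad\text{and}\quad\log(p_{k\ell}/w_{k\ell})\text{ is additive on }H. \tag{16}$$

We can select a sequence of dimensions, realizations, weights and WLS estimates along which $\varepsilon_N\to0$ and $\liminf\hat a_k\ge q_k$ for all $k$. Form the matrices $b^{(j)}=\theta\circ\hat\tau$ and $p^{(j)}=\theta\circ\hat\tau\circ\hat\tau$ along this sequence.

By Lemma 6, the maximum of (6) is eventually positive, so $b^{(j)}\ne0$. Rescale the weights so that $\|b^{(j)}\|_F=1$. Optimality under scalar multiples of $\hat\tau$ gives $\sum p^{(j)}_{k\ell}=\langle b^{(j)},T(\hat{\boldsymbol u})\rangle$, which is bounded. Pass to a limit $(b,p,\alpha)$. Comparing $\hat\tau$ with $\hat\tau\circ r$ and applying both parts of Lemma 6 gives (11). After rescaling, Lemma 8 gives $b=b^*$ and (15).

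For large $j$, the matrix $\hat\tau$ is therefore positive on $H$. Since the additive matrices form a closed set,
$$\log\frac{p^{(j)}_{k\ell}}{b^{(j)}_{k\ell}\sqrt{\lambda_{k\ell}}}=\log\frac{\hat\tau_{k\ell}}{\sqrt{\lambda_{k\ell}}}$$
is additive. By (15), its inner product with $f-p$ is zero. If $p$ vanished on an edge of $H$, this inner product would tend to $-\infty$. So $p>0$ on $H$, and additivity passes to the limit. Finally, $\log(b^*_{k\ell}\sqrt{\lambda_{k\ell}}/w_{k\ell})$ is additive, which proves (16).

**Step 2: finding a circuit.** A *circuit* is a minimal edge set $C\subseteq H$ that supports a nonzero matrix $\Delta$ with zero row sums. By minimality, $\Delta$ is unique up to scale and is nonzero on every edge of $C$. The only circuit on at most two vertices consists of two loops and the edge between them.

We claim that $H$ has a circuit on at least three vertices. Fix a spanning tree. If exactly one edge lies outside the tree, it closes an even cycle, since $H$ is not listed in Theorem 1. Alternating signs show that this cycle is such a circuit.

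Otherwise at least two edges lie outside the tree. Adding any two gives $K+1$ edges, which must contain a circuit. If every circuit had two vertices, then all edges outside the tree would be loops, at vertices that are pairwise adjacent in the tree. There would be exactly two of them, and $H$ would be listed in Theorem 1. This proves the claim.

Fix such a circuit $C$. Let $e_0$ be a loop of $C$ if there is one, and any edge of $C$ otherwise. Every other edge of $C$ then has an endpoint outside $e_0$. Choose the sign of $\Delta$ so that $\Delta_{e_0}>0$. Each vertex of $C$ meets an edge on which $\Delta<0$, so there are at least two such edges.

**Step 3: choosing the parameters.** For small $t>0$, put $q_k=t$ at the endpoints of $e_0$ and $q_k=1/2$ elsewhere. Set
$$w_{k\ell}=\frac{|\Delta_{k\ell}|}{q_k+q_\ell-q_kq_\ell}\ \text{ on }C,\qquad w_{k\ell}=e^{-1/t}\ \text{ on }H\setminus C.$$
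Define $\beta$ by (4), and let $\lambda_{k\ell}=w_{k\ell}/(\beta_k\beta_\ell)$. This model has observation graph $H$ and benchmark $q$, and so $\rho>1$. We have $f=|\Delta|$ on $C$ and $f\le e^{-1/t}$ elsewhere.

Suppose that (15) and (16) have solutions $p$ along a sequence $t\to0$. These solutions are bounded. The nonnegative matrix $f'=f+\Delta$ has the same row sums as $p$, so $p-f'$ is orthogonal to $\log(p/w)$. Summing over $H$, we obtain
$$\sum(p_{k\ell}-f'_{k\ell})\log\frac1{w_{k\ell}}=\sum(f'_{k\ell}-p_{k\ell})\log p_{k\ell}\le O(1).$$
The coefficient $\log(1/w_{k\ell})$ equals $1/t$ off $C$, equals $-\log(1/t)+O(1)$ on $e_0$, and is bounded on the rest of $C$. Consequently $p\to0$ off $C$, and $p_{e_0}\ge2\Delta_{e_0}-o(1)$.

Let $p^\circ$ be a limit point. The matrix $p^\circ-|\Delta|$ is supported on $C$ and has zero row sums, so it equals $\gamma\Delta$ for some $\gamma$. The bound at $e_0$ gives $\gamma\ge1$, and nonnegativity of $p^\circ$ gives $\gamma\le1$. Thus $p^\circ$ vanishes wherever $\Delta<0$.

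Take two edges on which $\Delta<0$, and a nonzero matrix supported on them that is orthogonal to $\Delta$. This matrix is additive on $C$, say with entries $y_k+y_\ell$. Then
$$\sum_{k,\ell}\big(2p^\circ_{k\ell}-|\Delta_{k\ell}|\big)(y_k+y_\ell)^2<0,$$
which contradicts the limit of (15). Hence (15) and (16) have no common solution for small $t$. By Step 1, the theorem follows. ∎

### A.5 Proof of Theorem 3

We first show that constant weights are optimal exactly when $h_k+h_\ell$ is constant on the edges.

If $h_k+h_\ell=c$ on $H$, then $\theta^*$ is constant. The maximizing amplitudes in (13) are $\tau=cb^*$, which lies in $\mathcal T_{\theta^*}$. So constant weights are optimal.

Conversely, suppose that they are optimal. By Lemma 7, some maximizer has $a=q$. Since $p=b\circ b$ when $\theta=1$, Lemma 8 gives a constant $c$ such that
$$\sum_\ell(b^*_{k\ell})^2(h_k+h_\ell-c)=0\quad\text{for all }k.$$
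Multiplying by $2h_k-c$ and summing over $k$ gives $\sum_{k,\ell}(b^*_{k\ell})^2(h_k+h_\ell-c)^2=0$, as required.

On a connected graph, $h_k+h_\ell$ is constant on the edges exactly when $q$ is balanced. If $q$ is balanced, then (4) shows that $\Lambda\beta$ is balanced. If $\Lambda\beta$ is balanced, then the map $F$ of Appendix A.2 preserves balanced vectors, so $q$ is balanced. ∎

### A.6 Proof of Theorem 4

Removing the edge $14$ or $23$ leaves a path on which $M$ has norm $s/s_m$. Part (a) follows from Theorem 1 applied to this path.

Removing the edge $12$ or $34$ leaves a norm of at most $s\sqrt{1+2m^2}\le s(1+m/2)\le s/s_m$. We also have
$$s_m\le1-m^2\qquad\text{for }0\le m\le0.44, \tag{17}$$
because $s_m-1+m^2$ is convex and is nonpositive at both endpoints.

Part (b) is the case $\theta_{15}=0$ of part (c), so we prove (c). Suppose that it fails along a sequence $B\to\infty$. By Lemma 7, for each such $B$ there are weights and a maximizer of (9) with $a_k>0$ for some active $k$. Form $(b,p,\alpha)$ as in (11), and normalize so that $\|b\|_F=1$. We pass to subsequences as needed.

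**Step 1: all four blocks must be used.** Put $g_k=\beta_k^{1/4}|\alpha_k|$. Equation (12) gives
$$\sum_\ell b_{k\ell}\sqrt{M_{k\ell}}\,g_\ell\ge\|b_k\|g_k. \tag{18}$$
Let $A_{k\ell}=b_{k\ell}/\sqrt{\|b_k\|\|b_\ell\|}$ for active $k,\ell$, and let $A_{k\ell}=0$ otherwise. Write $\sqrt M$ for the entrywise square root. Then
$$\|A\circ\sqrt M\|\ge1,\qquad\|A\circ A\|=1. \tag{19}$$
The first relation follows from (18) by testing on the nonzero vector $(\sqrt{\|b_k\|}\,g_k)$. The second holds because $(\|b_k\|)$ is a positive eigenvector on the active groups, with eigenvalue one.

Pass to the limit in (19), so that $M_{15}=0$. Suppose that the limit of $A$ vanishes on an edge of the four-cycle, and let $M'$ be $M$ with that edge removed. Cauchy–Schwarz, applied with a nonnegative top eigenvector, gives
$$1\le\|A\circ\sqrt{M'}\|^2\le\|A\circ A\|\,\|M'\|\le s/s_m<1.$$
This is impossible, so $A$ is bounded below on the cycle.

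Now $A_{k\ell}^2$ is the product of $b_{k\ell}/\|b_k\|$ and $b_{k\ell}/\|b_\ell\|$, each of which is at most one. Both ratios are therefore bounded below. It follows that $b_{12},b_{23},b_{34},b_{14}$ have positive limits.

**Step 2: least squares restricts their cross-ratio.** We show that in the limit
$$\chi:=\frac{b_{12}b_{34}}{b_{14}b_{23}}\le m. \tag{20}$$
For comparison, the cross-ratio of the optimal matrix $b^*$ is $1/m$.

We have $g_1,g_2,g_5\le1$. By (18), $g_3\le\sqrt s\,g_4+1$ and $g_4\le\sqrt s\,g_3+1$. Since $s<1$, all $g_k$ are bounded. The signal term in (8) is then $O(1)$, and $a_3,a_4=O(B^{-1/2})$. For fixed $r$,
$$\Psi(b\circ r,\alpha)=2\sqrt B\,\big(\|(b\circ r)_3\|+\|(b\circ r)_4\|\big)+O(1).$$
Taking $r$ constant in (11) gives $\sum p_{k\ell}=\Psi(b,\alpha)=O(\sqrt B)$. From now on, $b$ denotes its limit and $P$ denotes the limit of $p/\sqrt B$. The amplitudes satisfy $\tau_{12}\tau_{34}=\tau_{14}\tau_{23}/m$, and $p=b\circ\tau$. Hence
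$$P_{12}P_{34}=\frac\chi m\,P_{14}P_{23}. \tag{21}$$

In (11) we may prescribe any positive values $(r_{23}^2,r_{14}^2,r_{34}^2)=(t_1,t_2,t_3)$ together with $r_{15}=1$. Then $r_{12}^2=t_1t_2/t_3$. Dividing by $\sqrt B$ and taking the limit shows that
$$G(t)=2\sqrt{b_{23}^2t_1+b_{34}^2t_3}+2\sqrt{b_{14}^2t_2+b_{34}^2t_3}-P_{23}t_1-P_{14}t_2-P_{34}t_3-P_{12}\frac{t_1t_2}{t_3}$$
is maximized at $(1,1,1)$.

Put $R_k=\|b_k\|$, $\kappa_3=b_{23}^2/R_3$ and $\kappa_4=b_{14}^2/R_4$. The first-order conditions are
$$P_{23}+P_{12}=\kappa_3,\qquad P_{14}+P_{12}=\kappa_4,\qquad P_{34}-P_{12}=b_{34}^2\Big(\frac1{R_3}+\frac1{R_4}\Big). \tag{22}$$
Their sum is $P_{12}+P_{23}+P_{34}+P_{14}=R_3+R_4$. The second-order condition in the direction $(z+d_1,z+d_2,z)$ is
$$\frac{R_3}2\Big(z+\frac{\kappa_3d_1}{R_3}\Big)^2+\frac{R_4}2\Big(z+\frac{\kappa_4d_2}{R_4}\Big)^2+2P_{12}d_1d_2\ge0.$$
Take $d_1=R_3/\kappa_3$, $d_2=-R_4/\kappa_4$ and $z=(R_4-R_3)/(R_3+R_4)$. This gives $P_{12}(R_3+R_4)\le\kappa_3\kappa_4$. After substituting (22), this becomes
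$$P_{12}P_{34}\le P_{14}P_{23}.$$

The right side is positive. Otherwise, since $P_{34}>0$ by (22), we would have $P_{12}=0$, and then $P_{14}P_{23}=\kappa_3\kappa_4>0$. Equation (21) now gives (20).

**Step 3: the restricted weights cannot recover the signal.** For $k\le4$, define $\phi_k\in(0,\pi/2)$ by
$$\tan\phi_1=\frac{b_{14}}{b_{12}},\quad\tan\phi_2=\frac{b_{23}}{b_{12}},\quad\tan\phi_3=\frac{b_{23}}{b_{34}},\quad\tan\phi_4=\frac{b_{14}}{b_{34}}.$$
Let $\xi=\cos\phi_1\cos\phi_2$, $\eta=\cos\phi_3\cos\phi_4$ and $v=\sqrt{(1-\xi)(1-\eta)}$.

Setting $b_{15}=0$ can only increase the entries of $A$ on the cycle. The limiting matrix $A\circ\sqrt M$ is bipartite, so its norm is at most the Frobenius norm of its $2\times2$ block. Thus (19) gives
$$1\le s\big[\xi+\eta+m(\sin\phi_2\sin\phi_3+\sin\phi_1\sin\phi_4)\big].$$

We have $\sin^2\phi_1+\sin^2\phi_2\le2(1-\xi)$ and $\sin^2\phi_3+\sin^2\phi_4\le2(1-\eta)$. So the expression in parentheses is at most $2v$, and $\prod_k\sin\phi_k\le v^2$. By (20),
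$$\xi\eta=\chi^2\prod_k\sin\phi_k\le m^2v^2.$$
Since $\xi+\eta=1+\xi\eta-v^2$, we conclude that
$$1\le s\big[1-(1-m^2)v^2+2mv\big]\le\frac s{1-m^2}.$$
This contradicts (17) and $s<s_m$. ∎

### A.7 Proof of Theorem 5

If some $M_{kk}>1$, apply Theorem 1 to that block alone. Otherwise delete the loops, which leaves a matrix of norm $\rho_0\ge47$. Let $v\ge0$ be a unit Perron vector of this matrix, and restrict attention to its support. Put $\mu_{k\ell}=M_{k\ell}v_kv_\ell$ for $k\ne\ell$. Row $k$ of $\mu$ sums to $\rho_0v_k^2$.

**Step 1: choosing a subgraph.** Color the groups red or blue, independently and uniformly. Keep an edge if it joins a red group $k$ to a blue group $\ell$ with $\sqrt{\beta_k}/v_k\ge\sqrt{\beta_\ell}/v_\ell$. Let $d_k$ be the row sums of $\mu$ over the kept edges. Each edge is kept with probability at least $1/4$, so some coloring has $\sum_kd_k\ge\rho_0/4$.

Now repeatedly delete any group whose current row sum satisfies $d_k<\rho_0v_k^2/8$. Each deletion lowers the total by less than $\rho_0v_k^2/4$, so not all groups are deleted. On the remaining graph $H'$,
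$$\rho_0v_k^2/8\le d_k\le\rho_0v_k^2. \tag{23}$$

Restrict $\mu$ to $H'$. Set $\tilde h_k=\sqrt{\beta_k/d_k}$, and take $\theta_{k\ell}=1/(\tilde h_k+\tilde h_\ell)$ on $H'$ and zero elsewhere. On an edge with red endpoint $k$, (23) gives $\tilde h_\ell\le\sqrt8\,\tilde h_k$. Therefore
$$(1+\sqrt8)^{-1}\le\theta_{k\ell}\tilde h_k\le1. \tag{24}$$

**Step 2: the best uncorrelated fit.** With $b=\theta\circ\tau$,
$$\Phi_\theta(\tau,0)=\sum_k\big(2\sqrt{\beta_k}\,\|b_k\|-\tilde h_k\|b_k\|^2\big).$$
Every term is maximal when $\|b_k\|^2=d_k$. We show that this is feasible by the standard entropy argument for matrix scaling (Csiszár, 1975).

Minimize $\sum\nu_{k\ell}\log\big(\nu_{k\ell}/(\theta_{k\ell}^2\lambda_{k\ell})\big)$ over nonnegative $\nu$ on $H'$ with row sums $d$. Since $\mu$ is a positive feasible point, the minimizer is positive. The Lagrange conditions then give $\nu_{k\ell}=\theta_{k\ell}^2\lambda_{k\ell}c_k^2c_\ell^2$ for some $c>0$. Thus $b_{k\ell}=\sqrt{\nu_{k\ell}}$ corresponds to a maximizer $\tau$ of $\Phi_\theta(\cdot,0)$.

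Let $Z=\sum_kd_k$, and let $t$ be the total variation distance between $\nu/Z$ and $\mu/Z$. The matrix $\log(\nu/\mu)$ is the sum of an additive matrix and $2\log(\theta_{k\ell}\tilde h_k)$, where $k$ is the red endpoint. Since $\nu-\mu$ has zero row sums, (24) gives
$$\frac1Z\sum(\nu_{k\ell}-\mu_{k\ell})\log\frac{\nu_{k\ell}}{\mu_{k\ell}}\le2t\log(1+\sqrt8).$$

If $t>0$, let $\pi$ be the mass that $\mu/Z$ gives to the set $\{\nu>\mu\}$. By the log-sum inequality and convexity, the left side is at least
$$t\log\Big[\Big(1+\frac t\pi\Big)\Big(1+\frac t{1-\pi-t}\Big)\Big]\ge2t\log\frac{1+t}{1-t}.$$
Hence $(1+t)/(1-t)\le1+\sqrt8$, which also holds when $t=0$. It follows that
$$\sum\sqrt{\nu_{k\ell}\mu_{k\ell}}\ge(1-t)Z\ge\frac Z{1+\sqrt2}. \tag{25}$$

**Step 3: a correlated fit is better.** Take $\alpha\ge0$ with $a_k=\epsilon v_k/\sqrt{\beta_k}$ on $H'$. Then
$$\Phi_\theta(\tau,\alpha)-\Phi_\theta(\tau,0)=\epsilon\sum_{k,\ell}\sqrt{\nu_{k\ell}\mu_{k\ell}}-\epsilon\sum_kv_k\sqrt{d_k}+O(\epsilon^2).$$
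By (23) and (25), the coefficient of $\epsilon$ is at least
$$Z\Big(\frac1{1+\sqrt2}-\sqrt{\frac8{47}}\Big)>0.$$
So every maximizer of $\Phi_\theta$ has $\alpha_k\ne0$ for some group of $H'$. The set of maximizers is compact, and Lemma 7 gives weak recovery. ∎
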